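# Fair ROC over Time: What It Costs to Keep an Updated Score Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

Many risk scores are recomputed for the same person as evidence arrives. Equalizing the ROC curves of the protected groups in every round does not make such a score fair: a practitioner who acts when the score first crosses a threshold can still have very different error rates across groups. We study online post-processing under which all threshold rules, including those spanning several rounds, satisfy equalized odds exactly. In each round, the benchmark is the best score that has to be fair in that round alone.

For $m$ groups and $T$ rounds, we prove that the fraction of the benchmark's AUC above $1/2$ that can be guaranteed in all rounds at once is
$$\Theta\Big(1\big/\sqrt{\log T\cdot\log\min\{m,T\}}\Big).$$
The loss is therefore at most logarithmic, however many groups there are. For accurate classifiers we prove a second bound, which depends on neither $m$ nor $T$. Every fair operating point whose two error rates are at least $\gamma$ can be matched, in every round, up to a factor $4^{(1+o(1))\sqrt{\log_2(1/\gamma)}}$ in both rates. The base $4$ is optimal.

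## 1 Introduction

The designer of a risk score rarely knows which threshold will be applied to it. Vummintala, Das and Gujar [1] therefore ask for a score that is post-processed once and is then fair at any threshold, with the least loss of AUC. Their algorithm FROC pursues this goal by transporting one group's ROC curve towards the other's.

In hospital monitoring, fraud detection and credit review, a person receives a sequence of scores. The practitioner then also chooses when to act. This paper determines what the guarantee sought in [1] costs in that setting.

**Fairness of an Updated Score.** Suppose both groups have the same score distributions, given the label, in every round. Round-by-round ROC transport then has nothing to correct. Now let the score stay constant over time in one group and be redrawn independently in the other. If a threshold has false positive rate $\alpha$ in a single round, the rule "flag at the first crossing" has false positive rates $\alpha$ and $1-(1-\alpha)^T$. The disparity can be arbitrarily close to one.

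**Fairness and Performance.** One remedy is to give each person a fair score in just one randomly chosen round. This guarantees a fraction of order $1/T$ of the AUC above chance. Doing better is difficult because every release constrains the later ones. Among people with a given published history, some group may have almost no evidence left to reveal, and then no group can be scored more accurately.

**Our Approach:** We publish a short record of noisy bits whose joint law given the label is the same in all groups. To preserve AUC, we choose each bit so that the evidence still to come remains spread over the possible records. To preserve small error rates, we release independent noisy copies of the label, at times that depend on the copies already released.

**Our Contributions:**

- We determine the worst-case AUC price up to absolute constants, for all $m$ and $T$ (Theorem 4.1). The fraction retained is $\Theta(1/\sqrt{\log T})$ for two groups and $\Theta(1/\log T)$ for arbitrarily many.
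- The same theorem removes the dependence on the horizon. For rounds whose benchmark AUC is at least $(1+\gamma)/2$, one may replace $T$ by $\log(1/\gamma)$.
- We determine, with the exact leading constant in the exponent, how much both error rates must grow at all thresholds and in all rounds (Theorem 4.2).

### 1.1 Related Work

**Fairness at all thresholds.** Hardt, Price and Srebro [2] showed that the operating points available under equalized odds form the intersection of the groups' ROC regions. We use their benchmark and their randomization with constant classifiers. Fairness across thresholds is developed in [1, 3, 4, 5], in each case for one score per person.

**Repeated decisions and releases.** Dwork and Ilvento [6] showed that fair components need not compose into a fair system. Fairness shields [7] and fairness at the time of decision [8] constrain decisions about a stream of arrivals, whereas we follow one person through time. Our constraint says that the score history reveals nothing about the group beyond what the label does. It is thus related to privacy-preserving signals [9, 10] and to sequential data release under collusion [11]. Brooks, Frankel and Kamenica [12] showed that experiments ordered by informativeness cannot always be realized as nested signals, which is a similar obstruction. We know of no published bounds on the two quantities studied here.

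**Techniques.** We use the Hellinger bound for prediction with a Bayesian mixture (see [13]), Burkholder's method of special functions [14], the $\ell_q$ potentials of online learning [15], and a second-moment form of Wyner's soft covering argument [16]. The versions we need are proved below.

## 2 Preliminaries

### 2.1 Probabilistic Binary Classification over Time

A person has a label $Y\in\{0,1\}$ and a protected attribute $A$ with $m$ values. A trained classifier produces raw scores $s_1,\dots,s_T$, and we write $X_t=(s_1,\dots,s_t)$. An *instance* specifies the law of $X_T$ given each value of $(A,Y)$, and is known to the post-processor. Raw scores take finitely many values, but no bound depends on how many.

An *online transformation* publishes real scores $h_t=\mathcal H_t(A,X_t,U)$, where $U$ is independent private randomness.

**ROC Curve and AUC.** ROC curves include the segments obtained by randomizing at ties. The Gini coefficient of a score $h$ is $G(h)=2\,\mathrm{AUC}_h-1$. The *advantage* of a classifier is $\mathrm{TPR}-\mathrm{FPR}$. We write $\mathrm{TV}(O)$ for the total variation distance between the laws of an observation $O$ under the two labels. No advantage exceeds this distance, so
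$$G(h)\le 2\,\mathrm{TV}(h).\tag{1}$$

### 2.2 Fairness in Classification

**Definition 2.1 (History-Equalized ROC).** An online transformation is *history-equalized* if, for all thresholds $\theta_1,\dots,\theta_T$, the rule "accept if $h_t>\theta_t$ for some $t$" has the same FPR and TPR in every group.

For $T=1$ this is the $\varepsilon_p$-Equalized ROC of [1] with $\varepsilon=0$. In general it is equivalent to independence of $(h_1,\dots,h_T)$ and $A$ given $Y$ (Appendix A). It therefore makes every decision based on the published scores fair.

### 2.3 Problem Formulation

Call $(\alpha,\beta)$ *achievable in round $t$* if some randomized classifier based on $(A,X_t)$ satisfies equalized odds and has $\mathrm{FPR}\le\alpha$ and $\mathrm{FNR}\le\beta$. The best such classifiers trace a concave ROC curve, the pointwise minimum of the groups' optimal curves [2]. By Blackwell's theorem for two labels [17], a single score that is fair in round $t$ attains this whole curve.

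Let $\mathrm{AUC}^*_t$ be the area under the curve, $g_t=2\,\mathrm{AUC}^*_t-1$, and $J_t$ its largest advantage. These quantities are nondecreasing in $t$, and concavity gives $J_t\le g_t\le 2J_t$.

We study two worst-case quantities.

- $\rho(m,T,\gamma)$ is the supremum of the numbers $\rho$ such that every instance with $m$ groups and $T$ rounds has a history-equalized transformation with $G(h_t)\ge\rho g_t$ whenever $g_t\ge\gamma$. The case $\gamma=0$ covers all rounds.
- $C(\gamma)$ is the infimum of the numbers $C$ such that every instance, with any $m$ and $T$, has a history-equalized transformation with the following property. Whenever $(\alpha,\beta)$ is achievable in round $t$ and $\alpha,\beta\ge\gamma$, the ROC curve of $h_t$ has a point with $\mathrm{FPR}\le C\alpha$ and $\mathrm{FNR}\le C\beta$.

## 3 Our Approach

### 3.1 Obtaining a Fair Score from a Record

Both algorithms maintain a finite-valued *record* $R_t$ for each person.

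**Lemma 3.1.** Suppose the records are computed online and their joint law $Q_y$ given $(A,Y)=(a,y)$ does not depend on $a$. Then
$$h_t=\frac{Q_1(R_t)}{Q_0(R_t)+Q_1(R_t)}$$
is history-equalized. Its ROC curve dominates every classifier based on $R_t$, and $G(h_t)$ is at least the advantage of any such classifier.

**Lemma 3.2 (see [2]).** Let $\alpha'\le\alpha$, $\beta'\le\beta$ and $\alpha+\beta\le1$. A classifier with error rates $(\alpha',\beta')$ can be mixed with the two constant classifiers to have error rates exactly $(\alpha,\beta)$.

### 3.2 Preserving the AUC

#### Algorithm Definitions

Let $t_1$ be the first round with $g_t\ge\gamma$ and $g_t>0$; if there is none, a constant score suffices. Put $\delta_k=J_{t_k}$, and let $t_{k+1}$ be the first round with $J_t\ge8\delta_k$. This defines *checkpoints* $t_1<\dots<t_K$. Set $\delta_0=0$. If $t_k$ is the last checkpoint up to round $t$, then
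$$g_t\le16\,\delta_k.\tag{2}$$

**Lemma 3.3.** In each group one can compute bits $\xi_1,\dots,\xi_K$ online, with $\xi_k$ available in round $t_k$, such that $\xi_k$ has advantage $\delta_k$ and $\mathrm{TV}(\xi_1,\dots,\xi_k)=\delta_k$.

The following objects are defined separately in each group. Let $P_y$ be the law of the bits given $Y=y$, and put $P=(P_0+P_1)/2$ and $\Delta=P_1-P_0$. A measure evaluated at a prefix denotes its marginal, and $\mu(W)$ denotes the integral of a function $W$. For $x\in\{0,1\}^{k-1}$ let
$$\nu_k(x)=\big(\Delta(x1)-2|\Delta(x)|\big)_+ .$$
Its total mass is at least $\delta_k-4\delta_{k-1}\ge\delta_k/2$. Normalize $\nu_k$ and extend it by independent fair bits to a probability measure $\mu_k$ on $\{0,1\}^K$. Informally, $\mu_k$ describes the people for whom new evidence arrives at checkpoint $k$.

**Definition 3.1 (Admissible tilt).** Given $c>0$, a function $\psi:\{0,1\}^k\to[-2c,2c]$ is *admissible* if
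$$\Delta(x0)\psi(x0)+\Delta(x1)\psi(x1)\ge c\,\nu_k(x)\qquad\text{for all }x\in\{0,1\}^{k-1}.$$

Where $\nu_k(x)=0$ we may take $\psi(x\,\cdot)=0$. Where $\nu_k(x)>0$ we may take $\psi(x\xi)=c(\xi-p)$ for any $p\in[-1,2]$. For admissible $\psi$ and any function $W\ge0$ of the first $k-1$ bits,
$$\Delta(W\psi)\ge\tfrac12c\,\delta_k\,\mu_k(W).\tag{3}$$

At checkpoint $k$, a person with record $z\in\{\pm1\}^{k-1}$ receives a new bit $Z_k=\pm1$ with probability $\big(1\pm\varphi_z(\xi_1,\dots,\xi_k)\big)/2$. Define $W_\emptyset=1$ and $W_{z,\pm1}=W_z(1\pm\varphi_z)$. For records of length $k$,
$$\Pr(Z=z\mid A=a,Y=y)=2^{-k}\big[P(W_z)+(y-\tfrac12)\Delta(W_z)\big].\tag{4}$$
We must choose $\varphi_z$ to equalize this law across groups. By (3), we must also keep $\mu_j(W_z)$ large for the checkpoints $j$ still to come. The next lemma does this for every record simultaneously.

**Lemma 3.4 (Barrier lemma).** Let $c=1/(448\ln(2K+1))$. There are convex cones $\mathcal W_k$ of positive functions on $\{0,1\}^k$, for $0\le k\le K$, such that:

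1. $1\in\mathcal W_0$;
2. every $W\in\mathcal W_k$ satisfies $\mu_j(W)\ge P(W)/10$ for all $j$;
3. every $W\in\mathcal W_{k-1}$ has an admissible $\psi$ with $W(1+\psi),\,W(1-\psi)\in\mathcal W_k$.

#### Algorithm 1

**Barrier rule (any number of groups).** Take $c$ from Lemma 3.4 and put $\theta_k=c\delta_k/50$.

1. At record $z$, let $\psi$ be the tilt that the lemma supplies for $W_z$.
2. Use $\varphi_z=\lambda\big(\psi-P(W_z\psi)\big)$, with $\lambda\in[0,\frac12]$ chosen so that $\Delta(W_z\varphi_z)=\theta_k$.

**Mixture rule (few groups).** Put
$$\eta=4\ln(4m),\qquad c=\frac1{10\sqrt{\eta\max\{\eta,\ln(K+1)\}}},\qquad \theta_k=\frac{c\delta_k}4,\qquad \bar\mu=\frac{P+\sum_j\mu_j}{K+1}.$$

1. Let $\psi(x\xi)=c\big(\xi-\bar\mu(1\mid x)\big)$ where $\nu_k(x)>0$, and $\psi(x\xi)=0$ elsewhere.
2. Call $z\in\{\pm1\}^{k-1}$ *good* if $\mu_k(W_z)\ge\frac12$ and $P(W_z)\le\frac32$ in every group.
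3. At a good record use $\varphi_z=\lambda\psi$, with $\lambda\in[0,1]$ chosen so that $\Delta(W_z\varphi_z)=\theta_k$. Otherwise use $\varphi_z=0$.
4. Toss one hidden fair coin per person. On heads, generate the record as above. On tails, ignore the data and draw it from the law $2^{-k}(2-P(W_z))$.

### 3.3 Preserving Small Error Rates

Fix a depth $D$ and numbers $L_0,\dots,L_{D-1}\ge2$. For a binary string $z=(z_0,\dots,z_{k-1})$ put
$$q_y(z)=\prod_{i:z_i\ne y}\frac1{L_i}\prod_{i:z_i=y}\Big(1-\frac1{L_i}\Big).$$

#### Algorithm 2

Maintain one binary tree for all groups, initially a single root. A person's record is a leaf. In round $t$, repeat the following while some leaf $z$ of depth $k<D$ has $\big(q_0(z)/L_k,\;q_1(z)/L_k\big)$ achievable.

1. Apply a classifier achieving this pair to the people at $z$.
2. In each group, use Lemma 3.2 to make both its error rates, conditional on being at $z$, exactly $1/L_k$.
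3. Split $z$ and send each person to the child named by the resulting bit.

## 4 Theoretical Analysis

### 4.1 AUC Loss Analysis

**Theorem 4.1.** Let $m,T\ge2$, $0\le\gamma\le\frac14$ and $L=\min\{T,\log_2(1/\gamma)\}$. With absolute implied constants,
$$\rho(m,T,\gamma)=\Theta\left(\frac1{\sqrt{\log L\cdot\log\min\{m,L\}}}\right).$$

Appendix C proves this in three steps.

*Step 1:* We prove Lemma 3.4 by minimax duality and an explicit potential. It follows that the barrier rule retains a fraction $\Omega(1/\log L)$ for every $m$.

*Step 2:* We show that at least half of the records are good under the mixture rule. This gives the stated rate when $m\le L$.

*Step 3:* We build an instance from Haar functions. Fairness forces $m$ sign transforms of one martingale to be uniformly bounded, which gives the matching upper bound on $\rho$.

### 4.2 Error Rates at All Thresholds

**Theorem 4.2.** Let $n=\log_2(1/\gamma)\ge2$. Then
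$$2\sqrt n-O(n^{1/4}\log n)\;\le\;\log_2C(\gamma)\;\le\;\lceil2\sqrt n\,\rceil .$$
Algorithm 2 attains the upper bound with $D=\lceil2\sqrt n\,\rceil$ and $L_k=2^{D-k}$.

**Corollary 4.3.** Every instance has a history-equalized transformation such that, in each round with $\ell_t=1-\mathrm{AUC}^*_t>0$,
$$1-\mathrm{AUC}_{h_t}\le48\,\ell_t\,2^{8\sqrt{\log_2(1/\ell_t)}}=\ell_t^{\,1-o(1)}.$$

Both are proved in Appendix D.

## 5 Conclusion

A score can be updated repeatedly and stay exactly fair for every use of its history. Its Gini coefficient need only shrink by a logarithmic factor, whatever the number of groups. Small error rates need only grow by a subpolynomial factor, whatever the number of groups and rounds. Both rates are tight in the worst case.

The results are at the population level, and the constants in Theorem 4.1 are far from practical. The impossibility bounds concern exact fairness, so the effect of a fixed tolerance $\varepsilon>0$ remains open. We also do not know whether one transformation can attain both theorems at once.

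# Appendix

## A Relation to Equalized Odds

Given $(A,Y)$, the probability that the rule in Definition 2.1 rejects is the joint distribution function of $(h_1,\dots,h_T)$ at $(\theta_1,\dots,\theta_T)$. Distribution functions determine laws. The definition is therefore equivalent to $(h_1,\dots,h_T)\perp A\mid Y$.

## B Auxiliary Lemmas

**Proof of Lemma 3.1.** The scores are the same functions of the records in every group, so their joint law given $Y$ is common. By the Neyman–Pearson lemma, the ROC curve of $h_t$ is concave and dominates every classifier based on $R_t$. It thus lies above the triangle spanned by such a classifier and the diagonal, whose area is half the advantage. ∎

**Proof of Lemma 3.2.** Use the classifier with probability $\lambda=(1-\alpha-\beta)/(1-\alpha'-\beta')$, where $0/0=0$. Accept with probability $\alpha-\lambda\alpha'$ and reject with probability $\beta-\lambda\beta'$. These three numbers are nonnegative and sum to one. ∎

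**Proof of Lemma 3.3.** Run a fair classifier of advantage $\delta_k$ in round $t_k$. Let $O$ be its output with probability $\lambda$, and a blank otherwise. Then $\mathrm{TV}(\xi_1,\dots,\xi_{k-1},O)$ is continuous in $\lambda$. It equals $\delta_{k-1}$ at $\lambda=0$ and is at least $\delta_k$ at $\lambda=1$. Choose $\lambda$ to make it $\delta_k$.

Let $\xi_k=1$ exactly when the observed tuple is more likely under $Y=1$. This bit has advantage $\delta_k$. Since $(\xi_1,\dots,\xi_k)$ is a function of the tuple, its distance is also $\delta_k$. ∎

## C Proof of Theorem 4.1

We have $K\le T$ and $8^{K-1}\gamma/2\le\delta_K\le1$, so $K\le L$. Auxiliary symbols below are local to their proofs.

### C.1 The Potential

Put $N=2K$, $\tau=1/(16\ln(N+1))$, $q=1+\tau$ and $c=\tau/28$. Define $f$ on $[-1,1]$ by
$$f(0)=0,\qquad f'(0)=1,\qquad f''(s)=\frac{\tau}{|s|+1/N}+\frac{\tau}{1-|s|+1/N}.$$
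Integration gives $|f'-1|\le\frac18$ and $|f(s)-s|\le|s|/8$. For $u,v\ge0$ let
$$F(u,v)=(u+v)\,f\Big(\frac{u-v}{u+v}\Big),\qquad F(0,0)=0.$$
This function is convex and positively homogeneous, hence subadditive. With $s=(u-v)/(u+v)$, its partial derivatives are $F_u=f(s)+(1-s)f'(s)$ and $F_v=f(s)-(1+s)f'(s)$. Consequently
$$F_u,\;-F_v\in\big[\tfrac58,\tfrac{11}8\big].\tag{5}$$
For $r\in\mathbb R_+^K$ put $\Phi(r,v)=F(\|r\|_q,v)$.

**Lemma C.1.** For $0\le j\le K$, let $\alpha_j(\cdot)$ and $\beta_j(\cdot)$ be probability vectors on $\{0,1\}$ and $\{\pm1\}$ respectively. Put
$$r_j^{\xi\zeta}=(1+\tfrac1N)\,r_j\,\alpha_j(\xi)\beta_j(\zeta),\qquad v^{\xi\zeta}=(1-\tfrac1N)\,v\,\alpha_0(\xi)\beta_0(\zeta).$$
Then
$$\sum_{\xi,\zeta}\big(1+\zeta\psi(\xi)\big)\,\Phi(r^{\xi\zeta},v^{\xi\zeta})\ge\Phi(r,v)\tag{6}$$
holds for $\psi=0$, and also for $\psi(\xi)=c(\xi-p)$ with some $p\in[-1,2]$.

**Proof.** Write $u=\|r\|_q$. By continuity and homogeneity, assume $u,v>0$ and $u+v=1$. Put $s=u-v$ and $\lambda=4uv=1-s^2$.

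Expectations, variances and $L^q$ norms over $j\ge1$ use the weights $(r_j/u)^q$. Abbreviate $\alpha_j=\alpha_j(1)$ and $\beta_j=\beta_j(+1)$. Let $\bar\alpha,\bar\beta$ be their means and $\kappa$ their covariance. Define
$$\eta=\lambda\max\{|\bar\alpha-\alpha_0|,|\bar\beta-\beta_0|\},\qquad\vartheta=\min\{|s|,1-|s|\},\qquad\Gamma=\frac{\eta^2}{\vartheta+\eta+1/N}.$$
Finally let $\omega=uF_u(u,v)$ and $\omega_0=-vF_v(u,v)$. Euler's identity gives $\omega-\omega_0=\Phi(r,v)=f(s)$. With (5), this yields
$$\min\{\omega,\omega_0\}\le\lambda,\qquad2\omega\omega_0\le\lambda,\qquad|\omega-\omega_0|\ge\tfrac78|s|.\tag{7}$$

*The gain from convexity.* Write $\pi_{\xi\zeta}=\mathbb E[\alpha_j(\xi)\beta_j(\zeta)]$ and $\pi^0_{\xi\zeta}=\alpha_0(\xi)\beta_0(\zeta)$, and set
$$R_{\xi\zeta}=\Phi(r^{\xi\zeta},v^{\xi\zeta})-\omega\pi_{\xi\zeta}+\omega_0\pi^0_{\xi\zeta}.$$
We claim that
$$R_{\xi\zeta}\ge0,\qquad\sum R_{\xi\zeta}\ge\frac\tau2\big(\Gamma+u|\kappa|\big)+\frac1{2N}.\tag{8}$$
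Let $D_{\xi\zeta}=\|\alpha_j(\xi)\beta_j(\zeta)\|_{L^q}-\pi_{\xi\zeta}\ge0$, so that $\|r^{\xi\zeta}\|_q=(1+\frac1N)u(\pi_{\xi\zeta}+D_{\xi\zeta})$. By (5), omitting subscripts,
$$R\ge\big[F(u\pi,v\pi^0)-\omega\pi+\omega_0\pi^0\big]+\frac{uD}2+\frac{u\pi+v\pi^0}{2N}.$$
The bracket is nonnegative by convexity, and the last terms sum to $1/(2N)$.

For any variable $V\in[0,1]$,
$$q\big(\|V\|_{L^q}-\mathbb EV\big)\ge\mathbb EV^q-(\mathbb EV)^q\ge\tfrac12q\tau\operatorname{Var}V.$$
Summing over $\zeta$ with the triangle inequality therefore gives
$$\sum D_{\xi\zeta}\ge\|\alpha_j\|_{L^q}+\|1-\alpha_j\|_{L^q}-1\ge\tau\operatorname{Var}\alpha_j.$$
The same holds for $\beta_j$, so $\sum D_{\xi\zeta}\ge\tau|\kappa|$.

By subadditivity, the brackets sum to at least
$$F(u\bar\alpha,v\alpha_0)+F\big(u(1-\bar\alpha),v(1-\alpha_0)\big)-f(s)=\mathbb Ef(S)-f(s).$$
Here $S$ equals $(u\bar\alpha-v\alpha_0)/(u\bar\alpha+v\alpha_0)$ with probability $u\bar\alpha+v\alpha_0$, and takes the analogous complementary value otherwise. Direct calculation gives $\mathbb ES=s$ and $\mathbb E|S-s|=\lambda|\bar\alpha-\alpha_0|$.

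Within distance $y$ of $s$ we have $f''\ge\tau/(\vartheta+y+1/N)$. Taylor's formula thus gives $\mathbb Ef(S)-f(s)\ge\frac\tau2\mathbb E\chi(|S-s|)$, where $\chi(y)=y^2/(\vartheta+y+1/N)$ is convex. By Jensen's inequality this is at least $\frac\tau2\chi(\lambda|\bar\alpha-\alpha_0|)$. The same bound holds with $\beta$, so the brackets sum to at least $\tau\Gamma/2$. This proves (8), and hence (6) for $\psi=0$.

*The cost of the tilt.* For $\psi(\xi)=c(\xi-p)$, the left side of (6) minus the right side is
$$\sum\big(1+\zeta\psi(\xi)\big)R_{\xi\zeta}+c\big(2\omega\kappa+H(p)\big),\tag{9}$$
where
$$H(p)=b(\bar\alpha-p)-b_0(\alpha_0-p),\qquad b=\omega(2\bar\beta-1),\qquad b_0=\omega_0(2\beta_0-1).$$
Put $\epsilon=|\bar\alpha-\alpha_0|$ and $b_*=\min\{|b|,|b_0|\}\le\lambda$. One of $H(\bar\alpha)$ and $H(\alpha_0)$ has absolute value $\epsilon b_*$. From there we can move $p$ by one unit in either direction, so
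$$\max_{p\in[-1,2]}H(p)\ge|b-b_0|-\epsilon b_* .$$
Suppose this maximum is negative, so that $|b-b_0|\le\epsilon b_*$. We have
$$2\omega\omega_0(\bar\beta-\beta_0)=b_0(\omega_0-\omega)+(b-b_0)\omega_0=b(\omega_0-\omega)+(b-b_0)\omega .$$
Use the version whose last factor is smaller. By (7),
$$\tfrac78|s|\,b_*\le\lambda|\bar\beta-\beta_0|+\lambda\epsilon b_*\le2\eta.$$
Since $\vartheta\le2\lambda|s|$, it follows that $\epsilon b_*\vartheta\le6\eta^2$. Also $\epsilon b_*\le\eta$. Hence $\epsilon b_*(\vartheta+\eta+1/N)\le7\eta^2+\eta/N$, and in all cases
$$\max H\ge-7\Gamma-1/N.$$

Now $1+\zeta\psi(\xi)\ge\frac12$ and $2\omega\le3u$. At the maximizing $p$, (8) shows that (9) is at least
$$\frac\tau4\big(\Gamma+u|\kappa|\big)+\frac1{4N}-c\Big(3u|\kappa|+7\Gamma+\frac1N\Big)\ge0.\qquad∎$$

### C.2 Proof of the Barrier Lemma

Let $\mathcal W_K$ consist of the positive functions satisfying property 2. Working backwards, let $\mathcal W_{k-1}$ consist of the positive functions satisfying property 3.

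If $W,W'$ have tilts $\psi,\psi'$, then $(W\psi+W'\psi')/(W+W')$ is an admissible tilt for $W+W'$. By induction, each $\mathcal W_k$ is a convex cone. Property 2 passes to earlier levels because $W$ is the average of $W(1\pm\psi)$. It remains to prove property 1.

A *strategy* is a family $(W_z)$, indexed by sign strings of length at most $K$, with $W_\emptyset=1$ and $W_{z,\pm1}=W_z(1\pm\psi_z)$ for admissible $\psi_z$. These constraints are linear in the variables $W_z$ and $W_z\psi_z$, so strategies form a nonempty compact polytope.

We need a strategy with $(10\mu_j-P)(W_z)\ge0$ for all $j$ and all $z\in\{\pm1\}^K$. By the minimax theorem, it suffices to find, for each probability law $\Lambda$ on pairs $(j,z)$, a strategy with
$$\sum_{j,z}\Lambda(j,z)\,(10\mu_j-P)(W_z)\ge0.\tag{10}$$

For prefixes $x,z$ of length $k$, define
$$r_j(x,z)=2(1+\tfrac1N)^k\Lambda(j,z)\mu_j(x),\qquad v(x,z)=(1-\tfrac1N)^k\Lambda(z)P(x).$$
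Extending $x$ and $z$ by one symbol changes these quantities as in Lemma C.1. Choose $\psi_z(x\,\cdot)$ from that lemma, taking zero where $\nu_{k+1}(x)=0$. This choice is admissible, and it makes
$$\sum_{|x|=|z|=k}W_z(x)\,\Phi\big(r(x,z),v(x,z)\big)$$
nondecreasing in $k$.

At $k=0$ we have $\|r\|_q\ge2K^{-\tau}\ge1=v$, so the sum is nonnegative. At $k=K$, use $F(u,v)\le(9u-7v)/8$, $(1+\frac1N)^K\le\sqrt e$ and $(1-\frac1N)^K\ge\frac12$ to get
$$\Phi\big(r(x,z),v(x,z)\big)\le\frac7{16}\sum_j\Lambda(j,z)\big(10\mu_j(x)-P(x)\big).$$
This proves (10). ∎

### C.3 The Barrier Rule

We show by induction that records of length $k$ satisfy
$$W_z\in\mathcal W_k,\qquad P(W_z)=1,\qquad\Delta(W_z)=\sum_{i\le k}\theta_iz_i.$$
Let $z$ have length $k-1$ and put $\pi=P(W_z\psi)$, so that $|\pi|\le2c$. By (3) and Lemma 3.4,
$$\Delta\big(W_z(\psi-\pi)\big)\ge\frac{c\delta_k}{20}-2c\cdot\frac{\theta_k}7\ge2\theta_k.$$
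The required $\lambda\in[0,\frac12]$ therefore exists. Moreover
$$W_z\big(1\pm\lambda(\psi-\pi)\big)=(1\mp\lambda\pi)\,W_z\Big(1\pm\frac{\lambda}{1\mp\lambda\pi}\psi\Big),$$
which lies in the convex cone $\mathcal W_k$ because $\lambda/(1\mp\lambda\pi)\le1$. The other two identities hold by the choice of $\varphi_z$.

By (4), the record has law $2^{-k}[1+(y-\frac12)\sum_i\theta_iz_i]$ in every group, and $Z_k$ has advantage $\theta_k/2$. Lemma 3.1 and (2) give
$$G(h_t)\ge c\,g_t/1600=\Omega(g_t/\log L).$$

### C.4 The Mixture Rule

The required $\lambda$ exists by (3). The value $P(W_z)$ changes only after good records, so it never exceeds $\frac32(1+c)\le2$. Thus $2^{-k}(2-P(W_z))$ is a consistent family of probability laws. After the hidden coin, the record has law
$$2^{-k}\Big[1+\tfrac12(y-\tfrac12)\sum_{i\le k}\theta_iz_i\,\mathbf 1\{z_{<i}\text{ is good}\}\Big]$$
in every group. The advantage of $Z_k$ is $\theta_k/4$ times the fraction of good records of length $k-1$. We show that this fraction is at least $\frac12$.

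Fix a group and $\mu\in\{P,\mu_k\}$. Draw the bits $\xi$ from $\mu$ and generate $Z$ using the $\varphi_z$. With $i$ ranging over $1,\dots,k-1$, put
$$d_i=\mathbb E[Z_i\mid\xi_{<i},Z_{<i}],\qquad B=\prod_i(1+Z_id_i),\qquad V=\sum_i\big(\mu(1\mid\xi_{<i})-\bar\mu(1\mid\xi_{<i})\big)^2 .$$
Then $\sum_id_i^2\le c^2V$.

Two Bernoulli laws whose means differ by $b$ have Hellinger affinity at most $e^{-b^2/2}$. Applying this bit by bit gives $\mathbb E\big[\sqrt{\bar\mu(\xi_{<k})/\mu(\xi_{<k})}\;e^{V/2}\big]\le1$. Since $\bar\mu\ge\mu/(K+1)$,
$$\mathbb Ee^{V/2}\le\sqrt{K+1}.\tag{11}$$

For each fixed $z$, the weights $\mu(x)W_z(x)/B(x,z)$ sum to one, as one sees by summing out the bits from last to first. The mean of $B$ under these weights is $\mu(W_z)$. For $n=\pm\eta$, Jensen's inequality gives
$$2^{-(k-1)}\sum_z\mu(W_z)^n\le\mathbb EB^{n-1}.$$

For $|d|\le\frac12$ and $|l|\ge1$,
$$\tfrac12\big[(1+d)^l+(1-d)^l\big]=(1-d^2)^{l/2}\cosh(l\operatorname{artanh}d)\le e^{2l^2d^2}.$$
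Taking $l=2n-1$ and conditioning successively shows that $\mathbb E\big[B^{2n-2}e^{-18\eta^2\sum d_i^2}\big]\le1$. Apply Cauchy–Schwarz, and then (11) with Jensen's inequality, which is valid because $36\eta^2c^2\le1$:
$$\mathbb EB^{n-1}\le\big(\mathbb Ee^{18\eta^2c^2V}\big)^{1/2}\le(K+1)^{9\eta^2c^2}\le e^{0.09\eta}.$$

By Markov's inequality, each of the $2m$ conditions defining a good record fails for a fraction at most $e^{-0.3\eta}\le1/(4m)$ of records. So at least half are good. Lemma 3.1 and (2) give $G(h_t)\ge c\,g_t/512$. For $m\le L$ this is $\Omega\big(g_t/\sqrt{\log L\log m}\big)$.

### C.5 Optimality

Since $\rho\le1$, we may assume $L\ge4$. Let $D$ be the largest integer with $D2^{D+1}\le L$, so that $D=\Theta(\log L)$.

*The instance.* List the sign strings of length less than $D$ as $v_1,\dots,v_{2^D-1}$, in order of length. For $v_k$ of length $d$, define on $\{\pm1\}^D$ the Haar function
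$$f_k(x)=2^d\,x_{d+1}\mathbf 1\{x_{\le d}=v_k\},$$
and put $\epsilon_k=4^{-D(2^D-k)}\ge\gamma$.

Each group is assigned a vector $a\in\{\pm1\}^D$. The vectors are chosen at the end of the proof, and their set will be closed under negation. In group $a$ let
$$S_k(x)=\sum_{j\le k}\epsilon_j\,a_{|v_j|+1}f_j(x)\in(-1,1).$$
Given $Y=y$, draw $x$ with probability $2^{-D}\big(1+(2y-1)S_{2^D-1}(x)\big)$. The raw score is $s_k=(1+S_k)/2$, and it stays constant after round $2^D-1$. The history $X_k$ carries the same information as $f_1,\dots,f_k$, which are martingale differences under the uniform law.

Accepting with probability $(1+a_{d+1}2^{-d}f_k)/2$ gives both error rates $(1-\epsilon_k)/2$ in every group. Hence $g_k\ge\epsilon_k$.

*What fairness forces.* Suppose a history-equalized transformation retains a fraction $\rho$. Let $Q_y$ be the common law of its output and $Q=(Q_0+Q_1)/2$. In every group, $Q$ is the output law when $x$ is uniform. Write $\mathbb E_a$ and $\Pr_a$ for that joint law of $x$ and the output.

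Let $\epsilon_ku_k$ be the density of $(Q_1-Q_0)/2$ with respect to $Q$ on $h_{\le k}$. The function $u_k$ is the same for all groups. By (1),
$$\mathbb E_Q|u_k|\ge\rho/2.\tag{12}$$
Because the transformation is online, $\epsilon_ku_k=\mathbb E_a[S_k\mid h_{\le k}]$. The terms with $j<k$ contribute at most $2^{-D}\epsilon_k$, so
$$\big|\mathbb E_a[f_k\mid h_{\le k}]-a_{d+1}u_k\big|\le2^{-D}.$$

Let $M_v(k)=2^{|v|}\Pr_a(x\text{ extends }v\mid h_{\le k})$. For each $v$ this is a nonnegative $Q$-martingale in $k$. For $v=v_k$ and $b=\pm1$,
$$M_{vb}(k)=M_v(k)+b\,\mathbb E_a[f_k\mid h_{\le k}]\le M_v(k)+b\,a_{d+1}u_k+2^{-D}.\tag{13}$$

Fix $\omega\in\{\pm1\}^D$ and draw $h\sim Q$. Walk down from the root. At a node $v_k$ of depth $d$, append the sign $b=-\omega_{d+1}\operatorname{sgn}u_k$, with $\operatorname{sgn}0=1$. Let $H_d(\omega)$ be the expected value of $|u_k|$ at the node visited at depth $d$. It depends only on $\omega_1,\dots,\omega_d$, and not on the group.

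Whether the walk visits $v$ is determined by the outputs up to the round of $v$'s parent. On that event, $M_v$ has the same expectation in the parent's round as in $v$'s own round. So (13) telescopes in expectation. Since $M_\emptyset=1$ and all $M_v\ge0$,
$$\sum_{d=0}^{D-1}a_{d+1}\omega_{d+1}H_d(\omega)\le1+D2^{-D}\le\frac32\qquad\text{for every group }a\text{ and every }\omega.\tag{14}$$

*Using many groups.* Now let $\omega$ be uniform and put $H=\sum_dH_d$. For fixed $h$, the walk is uniform at each depth, so (12) gives $\mathbb EH\ge D\rho/2$.

Applying (14) to $a$ and $-a$ bounds its left side in absolute value. Its terms are orthogonal, so $\sum_d\mathbb EH_d^2\le\frac94$. Hence $\|H\|_2\le\frac32\sqrt D$.

Put $\kappa=\min\{1,\sqrt{\ln m/(2D)}\}$ and $\Lambda_a(\omega)=\prod_d(1+\kappa a_d\omega_d)$. Under this density the $\omega_d$ are independent with means $\kappa a_d$. Thus (14) gives $\kappa\,\mathbb E[\Lambda_aH]\le\frac32$.

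Draw $\lfloor m/2\rfloor$ independent uniform sign vectors and let $\bar\Lambda$ be the average of their densities. The expected value of $\|\bar\Lambda-1\|_2^2$ is at most $(1+\kappa^2)^D/\lfloor m/2\rfloor\le3m^{-1/2}$. Fix vectors meeting this bound, a choice that does not depend on the transformation. Assign them and their negatives to the groups, repeating one if $m$ is odd. Then
$$\frac{D\rho}2\le\mathbb E[\bar\Lambda H]+\|\bar\Lambda-1\|_2\|H\|_2\le\frac3{2\kappa}+\frac32\sqrt{3D}\,m^{-1/4}.$$
Hence $\rho=O\big(1/\sqrt{D\min\{D,\log m\}}\big)$, which completes the proof of Theorem 4.1. ∎

## D Proofs of Theorem 4.2 and Corollary 4.3

### D.1 Guarantee of Algorithm 2

We first show by induction that a person with label $y$ reaches node $z$ with probability $q_y(z)$, in every group. Given this for $z$, the classifier used to split $z$ has conditional error rates at most $1/L_k$. Step 2 is therefore possible, and the children have the claimed probabilities. The trees are deterministic and nested, so the final leaf determines all earlier records. Lemma 3.1 applies.

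Let $(\alpha,\beta)$ be achievable in round $t$, and let $d\le D$ satisfy $\prod_{k<d}L_k\ge1/(\alpha\beta)$. Cut the current tree at depth $d$. Give a leaf of depth $k<d$ the weight $w=L_k$, and a leaf of depth $d$ the weight $w=1$. Every leaf satisfies
$$q_0\le w\alpha\quad\text{or}\quad q_1\le w\beta.$$
For $k<d$ this holds because the leaf was not split. At depth $d$ it follows from $q_0q_1\le\prod_{k<d}L_k^{-1}\le\alpha\beta$.

Accept at the leaves satisfying the first inequality and reject at the others. The error rates are at most $\alpha\sum w$ and $\beta\sum w$.

For Theorem 4.2, take $d=D=\lceil2\sqrt n\,\rceil$ and $L_k=2^{D-k}$. Then $\prod_kL_k=2^{D(D+1)/2}\ge\gamma^{-2}$, and Kraft's equality gives $\sum w=2^D$. This proves the upper bound.

For Corollary 4.3, take $L_k=2^{k+1}$ and $d=\lceil2\sqrt{\log_2(1/\ell_t)}\,\rceil$. Let $D$ be the largest such $d$ over rounds with $\ell_t>0$. Then $\sum w\le4^d$, so achievable pairs with $\alpha,\beta\ge\ell_t$ are matched up to the factor $4^d$.

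The quantity $1-\mathrm{AUC}$ is the area of the error pairs in $[0,1]^2$ that a ROC curve does not dominate. For $h_t$, these lie in two strips of width $4^d\ell_t$ or in the $4^d$-fold dilation of the benchmark's corresponding region. Their area is at most $(2\cdot4^d+16^d)\ell_t\le3\cdot16^d\ell_t$, which gives the corollary. ∎

### D.2 Optimality

*The instance.* Fix an integer $w\ge1$, and put $r=w^2$ and $T=2r$. The groups are the monotone lattice paths from $(0,0)$ to $(r,r)$ that pass through $(w,w),(2w,2w),\dots$. Their number is
$$m=\binom{2w}{w}^w\ge\frac{2^T}{(2w+1)^w},$$
and every point $(i,j)$ on them has $|i-j|\le w$. Define
$$p_0=1,\qquad p_{i+1}=p_i\,2^{-(T+w-2i)}\quad(0\le i\le r).$$
Then $p_{r+1}=2^{-(r+1)(r+w)}$, which we require to be at least $\gamma$.

A person's raw score is $\frac12$ (*undecided*) until it switches permanently to $Y$, if it ever does. If path $a$ is at $(i,j)$ after $t$ steps, then in round $t$ a fraction $p_i$ of the negatives and a fraction $p_j$ of the positives in group $a$ are undecided.

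Let $(i,j)$ lie on one of the paths, with $i+j=t-1$. In round $t$, every group is at a point $(i',j')$ with $i'>i$ or $j'>j$. Accepting the undecided gives error rates $(p_{i'},0)$, and rejecting them gives $(0,p_{j'})$. By Lemma 3.2, $(p_{i+1},p_{j+1})$ is achievable in round $t$.

*The output path.* Suppose a history-equalized transformation has factor $C$. For each such $(i,j)$, it provides a randomized threshold test on $h_t$ with $\mathrm{FPR}\le Cp_{i+1}$ and $\mathrm{FNR}\le Cp_{j+1}$.

These tests define a random path starting at $(0,0)$. From $(i,j)$, go to $(i+1,j)$ on acceptance and to $(i,j+1)$ on rejection, and stop if no test is defined. By fairness, the law $Q_y$ of this path is the same in every group. For a group's prefix $\pi$ of length $t-1$ ending at $(i,j)$, put
$$E(\pi)=\frac{Q_0(\pi\text{, then accept})}{p_{i+1}}+\frac{Q_1(\pi\text{, then reject})}{p_{j+1}}.$$
Distinct prefixes are disjoint events, and they have at most $T$ endpoints. Hence
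$$\sum_{|\pi|=t-1}E(\pi)\le2TC.\tag{15}$$

*Counting.* Let $\kappa_t(a)$ be the probability that the output path follows $a$ for $t$ steps, for a member of group $a$ who is undecided in round $t$. The transformation is online, so this probability depends neither on the label nor on later raw scores. Also $\kappa_0(a)=1$.

Suppose $a$ follows $\pi$ and then steps from $(i,j)$ to $(i+1,j)$. Counting its undecided positives and negatives gives
$$p_j\big(\kappa_{t-1}(a)-\kappa_t(a)\big)\le Q_1(\pi\text{, then reject}),\qquad p_{i+1}\kappa_t(a)\le Q_0(\pi\text{, then accept}).$$
Since $2j\le t-1+w$, we have $p_{j+1}/p_j\le2^{t-1-T}$. Therefore
$$\kappa_{t-1}(a)-\kappa_t(a)\le2^{t-1-T}E(\pi),\qquad\kappa_t(a)\le E(\pi).$$
The same inequalities hold by symmetry for a step to $(i,j+1)$.

At most $2^{T-t+1}$ groups extend $\pi$. Sum the identity $1=\kappa_T(a)+\sum_t\big(\kappa_{t-1}(a)-\kappa_t(a)\big)$ over all groups and apply (15):
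$$m\le2T(T+2)\,C.$$
Thus $\log_2C\ge2w^2-O(w\log(2w))$. For large $n$, take the largest $w$ with $(w^2+1)(w^2+w)\le n$. Then $w=n^{1/4}-O(1)$, and the lower bound follows. ∎

## References

1. A. M. Vummintala, S. Das, S. Gujar. FROC: Building fair ROC from a trained classifier. arXiv:2412.14724, 2024.
2. M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
3. M. Chen, M. Wu. Towards threshold invariant fair classification. *UAI*, 2020.
4. R. Vogel, A. Bellet, S. Clémençon. Learning fair scoring functions: Bipartite ranking under ROC-based fairness constraints. *AISTATS*, 2021.
5. P. Nandy et al. Achieving fairness via post-processing in web-scale recommender systems. *FAccT*, 2022.
6. C. Dwork, C. Ilvento. Fairness under composition. *ITCS*, 2019.
7. F. Cano et al. Fairness shields: Safeguarding against biased decision makers. arXiv:2412.11994, 2024.
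8. J. Salem, S. Gupta, V. Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287, 2021.
9. P. Strack, K. H. Yang. Privacy-preserving signals. *Econometrica*, 2024.
10. Z. Xu, W. Zhao. Privacy-constrained signals. arXiv:2511.21196, 2025.
11. S. Taylor, P. K. Vippathalla, J. Coon. Adaptive privacy of sequential data releases under collusion. arXiv:2601.21859, 2026.
12. B. Brooks, A. Frankel, E. Kamenica. Information hierarchies. *Econometrica*, 2022.
13. M. Hutter, A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007.
14. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.
15. C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 2003.
16. A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.
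17. D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.
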